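# The Cost of Removing Collapsing from a Multiple Objective Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criteria of a multiple objective linear program often collapse efficient faces of the decision set, so that the efficient outcome set $Y_E$ is simpler than the efficient decision set. This article asks how many inequalities are needed to rewrite the program, with auxiliary variables, so that $Y_E$ is unchanged and no efficient face collapses. Suppose that the decision set is a polytope given by $m$ inequalities. With two criteria, $O(m^3)$ inequalities always suffice, although $Y_E$ may have exponentially many extreme points. With $p$ criteria, $m^{O(\log p)}$ suffice, provided that every efficient face of the outcome set is a simplex. Quadrilaterals cannot be admitted: there are three-criteria problems whose efficient outcome faces have at most four vertices and for which $2^{\Omega(m)}$ inequalities are needed. However, when the efficient outcome faces have a bounded number of vertices, polynomially many inequalities still suffice to put the efficient extreme points of the two sets in one-to-one correspondence. The upper bounds follow from theorems on extended formulations of arbitrary polytopes.

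**Key words:** Multiple objective linear programming, efficient faces, collapsing, extended formulations, hidden vertices.

## 1. Introduction

A multiple objective linear program with a compact decision set may be written

$$\text{VMAX: } Dx,\quad\text{subject to } x\in X,$$

where $X$ is a polytope and $D$ is a matrix with $p\ge2$ rows. Its *outcome set* is $Y=D[X]$. A point $\bar y\in Y$ is *efficient* when no other point $y\in Y$ satisfies $y\ge\bar y$. These points form the *efficient outcome set* $Y_E$, and their pre-images in $X$ form the *efficient decision set* $X_E$.

The set $X_E$ can be far more complicated than $Y_E$. Dauer [8] traced the difference to *collapsing*: a face $F$ of $X$ collapses when it has a proper face $\bar F$ with $\dim D[\bar F]=\dim D[F]$. Benson [2] extended the analysis to convex decision sets. He proved that the maximal efficient faces of $X$ and $Y$ correspond one-to-one. He also showed that exponentially many efficient extreme points of $X$ can share one image, or have images that are not extreme in $Y$. Such observations motivate the algorithms that work in outcome space [3, 9, 10].

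In these studies $X$ is taken as given. Yet many decision sets produce the same outcomes, and in Examples 3.1 and 3.2 of [2] all collapsing disappears when $X$ is replaced by $Y$. This remedy is too expensive in general. Even for $p=2$, a polytope with $m$ facets can have an outcome set with $2^{\Omega(m)}$ efficient edges [1, 11]. Perturbing $D$ is not a remedy either, since it generally changes $Y_E$. We therefore ask the following question, which does not seem to have been considered. *Can collapsing be removed, with $Y_E$ kept exactly as it is, without a large increase in the number of constraints?*

We will show that the answer depends on the shapes of the efficient faces of $Y$. Let $X$ be given by $m$ inequalities. If $p=2$, collapsing can always be removed with $O(m^3)$ inequalities, and for rational data the new program can be written down in polynomial time. If $p$ is arbitrary and all efficient faces of $Y$ are simplices, $m^{O(\log p)}$ inequalities suffice. For $p=3$, problems whose efficient outcome faces have at most three vertices need only $O(m^4)$ inequalities, while some problems whose faces have at most four need $2^{\Omega(m)}$. We will also show that surplus extreme points are easier to remove than collapsing. They can be eliminated at polynomial cost whenever the efficient faces of $Y$ have a bounded number of vertices.

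The closest earlier work belongs to the theory of extended formulations [22]. Pashkovich and Weltge [16] call a vertex of $X$ *hidden* when its image is not a vertex of $Y$. They proved that extensions of minimum size may be forced to have hidden vertices, and they asked whether all hidden vertices can be avoided at polynomial cost. Our construction removes, for every polytope, those that lie over faces of bounded size. It does not control the others, so it does not answer their question. Kaibel and Walter [15] showed that a different requirement, simplicity of the extension, can have exponential cost. Ziegler [23] and Sanyal and Ziegler [17] built special polytopes with many *strictly preserved* faces, that is, faces that map bijectively onto faces of the image and are their entire pre-images. There the image is a product of the construction, whereas here it is prescribed. In their terminology, one case of Theorem 4.1 reads as follows. *If a polytope of any dimension has an extension with $m$ facets, then it has one with $O(m^3)$ facets in which all of its vertices and edges are images of strictly preserved faces.*

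Section 2 contains definitions and two known facts. In Section 3 we construct a hierarchy of reformulations, and in Section 4 we use it to prove the upper bounds. The lower bound is proven in Section 5. Section 6 gives conclusions and questions. Three proofs are deferred to the Appendix.

## 2. Notation and Preliminaries

The *size* of a polytope is the number of inequalities in its description; linear equations are not counted. Faces are nonempty, and a polytope is a face of itself. We write $G_{\rm ex}$ for the vertex set of a polytope $G$, $\operatorname{aff}G$ for its affine hull, and $e$ for a vector of ones. A face is *efficient* when all of its points are. A face $F$ of $X$ is *algebraically nondegenerate* when $D$ is one-to-one on $\operatorname{aff}F$. For a face $G$ of $Y$, let

$$X_G=\{x\in X\mid Dx\in G\}.$$

We use the following results of Benson [2, Theorems 3.1, 3.2, 3.4 and 4.3], which hold for every convex $X$. A face of $X$ or $Y$ with an efficient point in its relative interior is efficient. The set $X_G$ is a face of $X$, and it is a maximal efficient face when $G$ is. The next statement is essentially contained in [2, 8].

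PROPOSITION 2.1. *Let $X$ be a polytope.*

(a) *A face of $X$ collapses if and only if it is algebraically degenerate.*

(b) *No efficient face collapses if and only if $D$ is one-to-one on $X_E$. In that case $F\mapsto D[F]$ is a dimension-preserving bijection between the efficient faces of $X$ and those of $Y$.*

*Proof.* A nondegenerate face clearly does not collapse. If $F$ is degenerate, each of its points can be moved to a proper face without changing its image. Thus $D[F]$ is the union of the images of finitely many proper faces, and one of these images has dimension $\dim D[F]$. This proves (a).

Every efficient face of $X$ lies in $X_G$ for some efficient face $G$ of $Y$, and so does every pair of efficient points with the same image. Hence both conditions in (b) say that $D:X_G\to G$ is an affine isomorphism for every efficient $G$. The last assertion follows. □

DEFINITION 2.1. A *reformulation* of $(X,D)$ is a polytope $X'$ together with a linear map $\pi$ such that $\pi[X']\subseteq X$ and $D\pi[X']=Y$. Its criteria are $D'=D\pi$.

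A reformulation has the same efficient outcome set as the original problem, and $\pi$ turns its efficient decisions into efficient decisions of the original problem.

DEFINITION 2.2. A reformulation is *exact over* a face $G$ of $Y$ when $X'_G$ is a simplex whose vertices are mapped by $D'$ bijectively onto $G_{\rm ex}$.

If $G$ is itself a simplex, exactness means that $D':X'_G\to G$ is an affine isomorphism.

We assume henceforth that $X$ has size $m$ and more than one point, so that $m\ge2$. Since $X$ is bounded, a point of $X$ is determined by its $m$ slacks, and some combination of the slacks with positive weights is a positive constant on $X$. Using scaled slacks as coordinates, we may therefore suppose that

$$X=\{x\in L\mid x\ge0,\ \langle e,x\rangle=1\},\tag{1}$$

where $L$ is a subspace of $\mathbb R^m$. Affine functions on this set are linear, so the criteria and the original variables remain linear functions of $x$.

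We will need the basic identity for Warren's barycentric coordinates [21]. The proof below is the one from [13].

LEMMA 2.1. *Let $H$ be a polytope of dimension $d\ge1$, described in its affine hull by inequalities $g_j\ge0$, $j\in J$, one for each facet. Then there are nonzero polynomials $\omega_a$, $a\in H_{\rm ex}$, in the functions $g_j$, with nonnegative coefficients and of degree $|J|-d$, such that*

$$\sum_{a\in H_{\rm ex}}\omega_a(y)\,(y-a)=0\quad\text{for all }y\in H.$$

*Proof.* Identify $\operatorname{aff}H$ with $\mathbb R^d$, and let $n_j=-\nabla g_j$. For $y$ interior to $H$, the polar of $H-y$ has the vertices $n_j/g_j(y)$. Its facet corresponding to $a$ has outer normal $a-y$ and distance $1/\|a-y\|$ from the origin. Let $v_a$ be the volume of the pyramid over this facet with apex $0$. The unit facet normals of a polytope, weighted by the facet areas, sum to zero. Hence $\sum_a v_a(a-y)=0$.

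Triangulating the normal cone at $a$ without new rays expresses $v_a$ as a sum of terms $|\det(n_j)_{j\in I}|/(d!\prod_{j\in I}g_j(y))$ with $|I|=d$. Put $\omega_a=v_a\prod_{j\in J}g_j$, and extend the identity to $H$ by continuity. □

## 3. A Hierarchy of Reformulations

Fix $\theta\in\mathbb R^p$ such that $\langle\theta,\cdot\rangle$ takes distinct values at distinct vertices of $Y$. A point of $Y$ is then a vertex precisely when it minimizes over $Y$ two linear functions whose difference is $\langle\theta,\cdot\rangle$. We first write a system in which two vectors $s$ and $t$ of dual slacks certify this. Two further vectors $u$ and $v$, together with the perturbation of Charnes [5], select one decision and one certificate for each vertex.

Let $U=L^\perp+\mathbb Re$ and $V=U+\{D^T\lambda\mid\lambda\in\mathbb R^p\}$, so that

$$V^\perp=\{x\in L\mid\langle e,x\rangle=0,\ Dx=0\}.\tag{2}$$

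Let

$$K=\{(x,s,t)\in\mathbb R^{3m}\mid x\in V^\perp,\ s\in V,\ s-t\in U\}.$$

Given $\varepsilon>0$ and $R>0$, put $\bar\varepsilon=(\varepsilon,\varepsilon^2,\dots,\varepsilon^{3m})$. Define $W$ to be the polytope of all points $z=(w,v,u,z_0)\in\mathbb R^{9m+1}$, with $w=(x,s,t)$ and $u,v\in\mathbb R^{3m}$, that satisfy

$$x\in X,\qquad s\in V,\qquad s-t-D^T\theta\in U,\tag{3}$$

$$v-w-\bar\varepsilon\in K,\qquad u-(0,x,x)-\bar\varepsilon\in K^\perp,\tag{4}$$

$$z\ge0,\qquad\langle e,z\rangle=R.\tag{5}$$

At every point of $W$ we have $s,t\in V$ and

$$\langle s-t,x^1-x^2\rangle=\langle\theta,Dx^1-Dx^2\rangle\quad\text{for all }x^1,x^2\in X.\tag{6}$$

We regard $y=Dx$ as a function of $z$. For a face $G$ of $Y$, the set $W_G=\{z\in W\mid y\in G\}$ is a face of $W$. We write $W_a$ when $G=\{a\}$. Finally, let

$$\kappa(z)=\langle s+t,x\rangle+\langle u,w+v\rangle.$$

LEMMA 3.1. *If $\varepsilon$ is sufficiently small and $R$ is sufficiently large, the following hold for every $a\in Y_{\rm ex}$.*

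(a) *The function $\kappa$ has exactly one zero $z^a$ in $W_a$.*

(b) *On $W_a$, $\kappa$ agrees with an affine function.*

(c) *The coordinates that vanish at $z^a$ have no other common zero in $\operatorname{aff}W$.*

(d) *At $z^a$, exactly one of $u_i$ and $v_i$ is positive for each $i$, and the set $\{i\mid v_i>0\}$ determines $a$.*

*Proof.* See Appendix.

Fix such $\varepsilon$ and $R$. Let $x^a$ be the $x$-part of $z^a$, and let $\delta>0$ be a lower bound for the positive coordinates of all the points $z^a$.

We now linearize the condition $\kappa=0$ in the manner of Sherali and Adams [19]; see [20] for the use of this technique in complementarity problems. For $r\ge2$, let $P_r$ be the space of polynomial functions of degree at most $r$ on $\operatorname{aff}W$. A *monomial* is a product of coordinates of $z$. Let $X^r$ be the set of linear functionals $\Lambda$ on $P_r$ such that

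$$\Lambda(1)=1,\qquad\Lambda(\kappa)=0,\qquad\Lambda(\mu)\ge0\ \text{ for every monomial }\mu\text{ with }\deg\mu\le r,\tag{7}$$

$$\Lambda(z_i\mu)\ge\delta\Lambda(\mu)\ \text{ whenever }z_i\text{ divides the monomial }\mu\text{ and }\deg\mu<r.\tag{8}$$

By (5),

$$\sum_i\Lambda(z_i\mu)=R\,\Lambda(\mu)\quad\text{when }\deg\mu<r.\tag{9}$$

Hence $X^r$ is bounded. It is a polytope of size at most $(r+1)\binom{9m+1+r}{r}$, which is $O(m^r)$ for fixed $r$, independently of $p$.

We apply functionals to vectors componentwise. For $\Lambda\in X^r$, the point $\Lambda(z)$ is nonnegative and lies in $\operatorname{aff}W$, so it lies in $W$. For each $a\in Y_{\rm ex}$, the evaluation $\Lambda^a(\varphi)=\varphi(z^a)$ belongs to $X^r$. Therefore $X^r$, with $\pi(\Lambda)=\Lambda(x)$, is a reformulation. The outcome of $\Lambda$ is $\Lambda(y)$.

Call a polynomial *positive* when it is written as a nonnegative combination of monomials.

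LEMMA 3.2. *Let $\Lambda\in X^r$, and let $W'$ be a face of $W$ that contains $\Lambda(z)$.*

(a) *If $\varphi$ is positive and $\Lambda(\varphi)=0$, then $\Lambda(\varphi\psi)=0$ whenever $\deg\varphi+\deg\psi\le r$.*

(b) *If $\varphi\in P_r$ vanishes on $W'$, then $\Lambda(\varphi)=0$.*

(c) *Let $\gamma$ be positive, of degree at most $j\le r-2$, with $\Lambda(\gamma)>0$. Then $\Lambda_\gamma(\varphi)=\Lambda(\gamma\varphi)/\Lambda(\gamma)$ defines a point of $X^{r-j}$, and $\Lambda_\gamma(z)\in W'$.*

(d) *If $\Lambda(y)=a\in Y_{\rm ex}$, then $\Lambda=\Lambda^a$.*

*Proof.* In (a), $\Lambda$ vanishes on every monomial of $\varphi$. By (7) and (9), it vanishes on their multiples of degree at most $r$.

Let $I$ index the coordinates that vanish identically on $W'$. Then $\operatorname{aff}W'$ is the common zero set of these coordinates in $\operatorname{aff}W$. The polynomial in (b) can therefore be written on $\operatorname{aff}W$ as $\sum_{i\in I}z_i\psi_i$, with $\deg\psi_i\le r-1$. Since $\Lambda(z_i)=0$ for $i\in I$, (b) follows from (a).

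In (c), the inequalities in (7) and (8) are inherited term by term. The equations $\Lambda_\gamma(\kappa)=0$ and $\Lambda_\gamma(z_i)=0$, $i\in I$, follow from (a).

In (d), we have $\Lambda(z)\in W_a$. Part (b) and Lemma 3.1(b) give $\kappa(\Lambda(z))=\Lambda(\kappa)=0$, so that $\Lambda(z)=z^a$. By Lemma 3.1(c), $\{z^a\}$ is a face of $W$. Applying (b) to this face and to $\varphi-\varphi(z^a)$ shows that $\Lambda(\varphi)=\varphi(z^a)$ for all $\varphi\in P_r$. □

Exactness requires control of every variable of $X^r$, including those of the highest degree. The next lemma reduces this to a statement about zeros.

LEMMA 3.3. *Let $G$ be a face of $Y$ with $q\le r$ vertices. Suppose that $\Lambda(\mu)=0$ for every $\Lambda\in X^r_G$ and every monomial $\mu$ of degree $q$ that vanishes at all of the points $z^a$, $a\in G_{\rm ex}$. Then $X^r$ is exact over $G$.*

*Proof.* See Appendix.

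REMARK 3.1. For rational data and fixed $r$, a description of $X^r$ can be computed in polynomial time, without listing the vertices of $Y$. We use the standard bounds on encoding lengths [18]. The vertices of $Y$ have polynomial encoding length. Hence Cauchy's bound on the roots of a polynomial allows $\theta=(1,\eta,\dots,\eta^{p-1})$ with $\eta=2^{-k}$ and $k$ polynomial in the input length.

The proof of Lemma 3.1 requires only that $(0,\varepsilon]$ contain no root of certain nonzero polynomials of degree at most $3m$. Their coefficients have polynomial encoding length by Cramer's rule, so $\varepsilon$ can be chosen in the same way. The points $z^a$ then have polynomial encoding length, which gives a priori values for $R$ and $\delta$. The form (1) and the equations of $\operatorname{aff}W$ are found by linear programming.

## 4. Simplices and Faces with Few Vertices

LEMMA 4.1. *Let $r\ge3$, let the face $G$ of $Y$ be a simplex, and let $\Lambda\in X^r_G$. Then $\Lambda$ agrees on $P_{r-1}$ with a convex combination of the evaluations $\Lambda^a$, $a\in G_{\rm ex}$.*

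*Proof.* For $a\in G_{\rm ex}$, the barycentric coordinate of $y$ with respect to $a$ is a nonnegative affine function on $W_G$. By Farkas' lemma and (5), it agrees on $W_G$ with a positive linear form $\gamma_a(z)$.

On $W_G$, the vector $x-\sum_a\gamma_ax^a$ lies in $V^\perp$, by (2). Since $s+t\in V$,

$$\langle s+t,x\rangle=\sum_a\gamma_a\langle s+t,x^a\rangle\quad\text{on }W_G.$$

The functional $\Lambda$ vanishes on the left-hand side, because $\Lambda(\kappa)=0$ and all terms of $\kappa$ are positive. By Lemma 3.2(b), it vanishes on the right-hand side, whose terms are also positive. Thus

$$\Lambda(\gamma_a\langle s,x^a\rangle)=\Lambda(\gamma_a\langle t,x^a\rangle)=0\quad\text{for all }a\in G_{\rm ex}.\tag{10}$$

For distinct vertices $a$ and $b$, equations (6) and (10) and Lemma 3.2(a) give

$$\langle\theta,a-b\rangle\,\Lambda(\gamma_a\gamma_b)=\Lambda\big(\gamma_a\gamma_b\langle s-t,x^a-x^b\rangle\big)=0.$$

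Hence $\Lambda(\gamma_a\gamma_b)=0$.

Let $\alpha_a=\Lambda(\gamma_a)$. If $\alpha_a>0$, the outcome of $\Lambda_{\gamma_a}\in X^{r-1}$ lies in $G$, and its barycentric coordinates with respect to all $b\ne a$ are zero. This outcome is therefore $a$. By Lemma 3.2(d),

$$\Lambda(\gamma_a\varphi)=\alpha_a\varphi(z^a)\quad\text{for all }\varphi\in P_{r-1}.$$

If $\alpha_a=0$, the same equation holds by Lemma 3.2(a). Since $\sum_a\gamma_a=1$ on $W_G$, summing over $a$ and using Lemma 3.2(b) completes the proof. □

THEOREM 4.1. *For every $q\ge2$, the reformulation $X^{q+1}$ is exact over every face of $Y$ that is a simplex with at most $q$ vertices. For fixed $q$ its size is $O(m^{q+1})$.*

*Proof.* For such a face, Lemma 4.1 describes $\Lambda$ on all monomials of degree at most $q$, and the description implies the hypothesis of Lemma 3.3. □

An efficient face of $Y$ has no interior point in $\mathbb R^p$, so its dimension is at most $p-1$. If it is a simplex, it has at most $p$ vertices. For $p=2$, every efficient face is a point or a segment. Proposition 2.1 and Remark 3.1 now give the following result.

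COROLLARY 4.1. *Every bicriteria linear program whose decision set is a polytope of size $m$ has a reformulation of size $O(m^3)$ in which no efficient face collapses. Its efficient decision set is a path of edges, or a single point, that is mapped edge by edge bijectively onto $Y_E$. For rational data the reformulation can be computed in polynomial time.*

The exponent in Theorem 4.1 grows linearly with $q$. Labelling the vertices of $Y$ by the words of an error-correcting code makes it logarithmic.

THEOREM 4.2. *There is an absolute constant $C$ such that, for every $q\ge2$, some reformulation of size at most $m^{C\log q}$ is exact over every face of $Y$ that is a simplex with at most $q$ vertices.*

*Proof.* See Appendix.

COROLLARY 4.2. *Suppose that every efficient face of $Y$ is a simplex. Then there is a reformulation of size $m^{O(\log p)}$ in which no efficient face collapses. For fixed $p$ there is also one of size $O(m^{p+1})$.*

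*Proof.* Take $q=p$ in Theorems 4.1 and 4.2, and apply Proposition 2.1. □

EXAMPLE 4.1. Fix $p$, and let $Y$ be an invertible linear image of the cyclic polytope with vertices $(i,i^2,\dots,i^p)$, $i=1,\dots,N$, where $N>p$. It is the image of a polytope of size $O((\log N)^{\lfloor p/2\rfloor})$ [4], and all of its proper faces are simplices. By Theorem 4.1, it is the outcome set of a program of size polylogarithmic in $N$ in which each boundary outcome comes from exactly one decision.

A face that is not a simplex has no affine barycentric coordinates. Lemma 2.1 provides a substitute, and the inequalities (8) allow its polynomial factors to be cancelled.

THEOREM 4.3. *Let $G$ be a face of $Y$ with $q\ge2$ vertices and $\ell$ facets. If $r\ge q+2\ell+1$, then $X^r$ is exact over $G$.*

*Proof.* Let $\Lambda\in X^r_G$, and let $\mu$ be a monomial of degree $q$ with $\Lambda(\mu)>0$. By Lemma 3.3, it suffices to find $a\in G_{\rm ex}$ with $\mu(z^a)>0$.

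Let $g_1,\dots,g_\ell$ be affine functions that are nonnegative on $G$ and define its facets. Choose positive linear forms $\gamma_j$ that agree with $g_j(y)$ on $W_G$. Start with $\nu=\mu$, and treat $j=1,\dots,\ell$ in turn. If $\Lambda(\nu\gamma_j)>0$, multiply $\nu$ by a coordinate $z_i$ that occurs in $\gamma_j$ and satisfies $\Lambda(\nu z_i)>0$. Otherwise leave $\nu$ unchanged.

At the end, $\deg\nu\le q+\ell$ and $\Lambda(\nu)>0$. By Lemma 3.2(c), $\Lambda'=\Lambda_\nu$ is a point of $X^{\ell+1}_G$. Call the coordinates that divide $\nu$ *marked*. By (8),

$$\Lambda'(z_i\psi)\ge\delta\Lambda'(\psi)\quad\text{for marked }z_i\text{ and positive }\psi\text{ of degree at most }\ell.\tag{11}$$

If $\nu$ was left unchanged at step $j$, then $\Lambda'(\gamma_j)=0$ by Lemma 3.2(a). So $\gamma_j$ contains a marked coordinate whenever $\Lambda'(\gamma_j)>0$.

Let $H$ be the face of $G$ that contains $\bar y=\Lambda'(y)$ in its relative interior. Suppose that $\dim H\ge1$. Each facet of $H$ is defined by some $g_j$ that does not vanish identically on $H$. For these indices $\Lambda'(\gamma_j)=g_j(\bar y)>0$. Apply Lemma 2.1 to $H$ with one such $g_j$ for each facet, and replace each $g_j$ by $\gamma_j$. Each $\omega_a$ becomes a positive polynomial in $z$ of degree at most $\ell-1$. It contains, with a positive coefficient, a monomial made of marked coordinates only.

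By Lemma 2.1 and (2), the vector $\sum_a\omega_a(x-x^a)$ lies in $V^\perp$ on $W_H$. Hence

$$\sum_{a\in H_{\rm ex}}\omega_a\langle s+t,x^a\rangle=\Big(\sum_{a\in H_{\rm ex}}\omega_a\Big)\langle s+t,x\rangle\quad\text{on }W_H.$$

Both sides have degree at most $\ell+1$, and $\Lambda'$ vanishes on the right-hand side by Lemma 3.2(a). By Lemma 3.2(b) and positivity, it vanishes on each term on the left. Repeated use of (11) removes the marked monomial and gives

$$\Lambda'(\langle s,x^a\rangle)=\Lambda'(\langle t,x^a\rangle)=0\quad\text{for all }a\in H_{\rm ex}.$$

By (6), $\langle\theta,a-b\rangle=0$ for any two vertices $a$ and $b$ of $H$. This contradicts the choice of $\theta$.

Therefore $H=\{a\}$ for some $a\in G_{\rm ex}$, and $\Lambda'(z)=z^a$ by Lemma 3.2(d). Taking $\psi=1$ in (11) shows that every marked coordinate is positive at $z^a$. Since $\mu$ divides $\nu$, we have $\mu(z^a)>0$. □

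COROLLARY 4.3. *For every $q$ there is an $r$, depending only on $q$, with the following property. If each efficient face of $Y$ has at most $q$ vertices, then the efficient extreme points of the reformulation $X^r$, which has size $O(m^r)$, are mapped bijectively onto the efficient extreme points of $Y$.*

*Proof.* A polytope with at most $q$ vertices has at most $2^q$ facets, so take $r=q+2^{q+1}+1$. By Lemma 3.2(d), each vertex of $Y$ has a single pre-image, which is necessarily a vertex. Conversely, an efficient vertex of $X^r$ is a vertex of $X^r_G$ for some efficient face $G$. If $G$ is not a point, Theorem 4.3 shows that its image is a vertex of $G$. □

## 5. Unavoidable Collapsing

One obstruction to removing collapsing is evident. A face of a polytope of size $M$ has at most $M$ facets, so it cannot be mapped bijectively onto a polygon with more than $M$ sides. In view of Section 4, one might expect large faces to be the only obstruction. The following example shows that quadrilaterals already give rise to another.

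EXAMPLE 5.1. For $N\ge4$ and $k=0,\dots,2N-1$, let

$$n_k=\big(\cos(\pi k/N),\ \sin(\pi k/N),\ (-1)^k\big),$$

and let

$$T=\{y\in\mathbb R^3\mid\langle n_k,y\rangle\le1\text{ for all }k\}.$$

The points $n_k$ are the vertices of an antiprism. Each lies on four edges, and any three consecutive ones span a triangular facet. Its polar $T$ therefore has $2N$ quadrilateral facets $G_k$, and any three consecutive facets meet pairwise in edges.

The inequalities for even and for odd $k$ say that $|y_3|\le1$ and

$$(y_1,y_2)\in(1-y_3)\Pi_0\cap(1+y_3)\Pi_1,$$

where $\Pi_0$ and $\Pi_1$ are regular $N$-gons. Each $\Pi_i$ is the image under a linear map $\pi_i$ of a polytope $Q_i$ of size $O(\log N)$ [1, 11]. Thus $T$ is a linear image of the polytope

$$X=\{(\xi_0,\xi_1,y_3)\mid |y_3|\le1,\ \xi_0\in(1-y_3)Q_0,\ \xi_1\in(1+y_3)Q_1,\ \pi_0\xi_0=\pi_1\xi_1\},$$

which has size $m=O(\log N)$.

The vectors $n_0,\dots,n_{N-1}$ lie in an open half-space through the origin. After an invertible linear change of the outcome coordinates, these facet normals are all strictly positive. Let $Y$ be $T$ in the new coordinates. We obtain a three-criteria problem in which $G_0,\dots,G_{N-1}$ are efficient and every efficient face of $Y$ has at most four vertices.

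The lower bound for this problem is not restricted to reformulations in the sense of Definition 2.1. The competing decision set need not be related to $X$, and it need not be polyhedral.

THEOREM 5.1. *Let $X'$ be a convex set defined by linear equations together with either a linear matrix inequality of order $M\ge1$, or polynomial inequalities $h_i\ge0$ whose degrees sum to $M\ge1$. Suppose that $X'$, with three linear criteria $D'$, has the efficient outcome set $Y_E$ of Example 5.1. Then at least $\lfloor N/(M+1)\rfloor$ maximal efficient faces of $X'$ are algebraically degenerate. In particular, if $X'$ is a polytope in which no efficient face collapses, its size is at least $N=2^{\Omega(m)}$.*

*Proof.* Let $Y'=D'[X']$ and $0\le k<N$. The smallest face of $Y'$ containing a given relative interior point of $G_k$ contains $G_k$ and is efficient. It is thus a convex subset of the boundary of $Y$ that contains the facet $G_k$, and so it equals $G_k$. For the same reason, no efficient face of $Y'$ properly contains $G_k$. Hence the sets $F_k=X'_{G_k}$ are distinct maximal efficient faces of $X'$. It suffices to show that no $M+1$ consecutive ones are all nondegenerate.

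Suppose that $F_j,\dots,F_{j+M}$ are nondegenerate. For each of these indices $k$, the map $D':F_k\to G_k$ has an affine inverse $\sigma_k$. Since $F_k$ is the entire pre-image of $G_k$, these inverses agree where their domains overlap.

The facets $G_j$ and $G_{j+1}$ share an edge and lie in different planes. So $\sigma_j$ and $\sigma_{j+1}$ are restrictions of a single affine map $\sigma$ on $\mathbb R^3$. If $\sigma$ agrees with $\sigma_{k-1}$ and $\sigma_k$, where $j<k<j+M$, then it agrees with $\sigma_{k+1}$ on two distinct edges of $G_{k+1}$, and hence on all of $G_{k+1}$. By induction, $\sigma$ extends all $M+1$ inverses. Because $G_j\cup G_{j+1}$ affinely spans $\mathbb R^3$, the map $D'\sigma$ is the identity, and the linear equations of $X'$ hold on $\sigma[\mathbb R^3]$.

Let $S=\{y\mid\sigma(y)\in X'\}$. This closed convex set contains $G_j,\dots,G_{j+M}$, so it has interior points. It is contained in $Y'$. Since efficient points of $Y'$ are not interior to $Y'$, the $M+1$ quadrilaterals lie on the boundary of $S$.

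Some nonzero polynomial of degree at most $M$ vanishes on this boundary. For polynomial inequalities, take the product of those $h_i\circ\sigma$ that are not identically zero. For a matrix inequality, write $S=\{y\mid A(y)\succeq0\}$ with $A$ affine, and choose $y^\circ$ interior to $S$. If $A(y^\circ)\xi=0$, then the affine function $\xi^TA(y)\xi$ has a local minimum of zero at $y^\circ$, so it vanishes identically. Hence $A(y)\xi=0$ on $S$, and therefore everywhere. The determinant of $A(y)$ on the orthogonal complement of $\ker A(y^\circ)$ is then a polynomial of the required kind.

A nonzero polynomial of degree at most $M$ cannot vanish on $M+1$ distinct planes. This contradiction proves the first assertion. The second follows from Proposition 2.1(a). □

The propagation of an affine map across faces that meet in threes is familiar from the lifting of plane frameworks [7]. The final degree argument is standard for matrix inequalities [12].

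REMARK 5.1. Theorem 4.3 applies to Example 5.1 with $q=\ell=4$ and $r=13$. Thus $O((\log N)^{13})$ inequalities suffice to make the efficient extreme points correspond one-to-one, whereas at least $N$ are needed to prevent collapsing. In $X^{13}$, the pre-image of each quadrilateral is a tetrahedron.

## 6. Conclusions and Questions for Further Research

For linear programs with compact decision sets, the greater simplicity of $Y_E$ has two different sources. With two criteria, or with a fixed number of criteria and efficient outcome faces that are all simplices, it is due to the formulation, and a polynomial increase in size removes it. With three criteria and quadrilateral faces, it can be a feature of every formulation of subexponential size. These conclusions concern geometry. The polytopes $X^r$ may have highly degenerate vertices, and we make no claim about the number of simplex pivots needed on them.

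Three questions remain. First, we do not know whether the cubic bound of Corollary 4.1 can be lowered. Second, we do not know whether the first bound of Corollary 4.2 can be replaced by a polynomial whose degree is independent of $p$. Third, it would be of interest to know whether Corollary 4.1 has a counterpart for decision sets given by linear matrix inequalities.

## 7. Appendix

*Proof of Lemma 3.1.* Fix $a\in Y_{\rm ex}$ and $x^\circ\in X$ with $Dx^\circ=a$. Choose $\lambda$ so that $a$ minimizes both $\langle\lambda,\cdot\rangle$ and $\langle\lambda+\theta,\cdot\rangle$ over $Y$. A large multiple of any vector for which $a$ is the unique minimizer will do. By Farkas' lemma, there are $s^\circ,t^\circ\ge0$ with

$$s^\circ\in D^T(\lambda+\theta)-\langle\lambda+\theta,a\rangle e+L^\perp,\qquad t^\circ\in D^T\lambda-\langle\lambda,a\rangle e+L^\perp.$$

Put $w^\circ=(x^\circ,s^\circ,t^\circ)$ and $u^\circ=(0,x^\circ,x^\circ)$. These vectors are nonnegative and orthogonal, and $w^\circ$ satisfies (3).

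If $\xi\in V^\perp$, then $(0,\xi,\xi)\in K^\perp$. Hence, for nonnegative vectors, (3), (4) and $Dx=a$ are together equivalent to

$$w\in w^\circ+K,\qquad v\in w^\circ+\bar\varepsilon+K,\qquad u\in u^\circ+\bar\varepsilon+K^\perp.\tag{12}$$

On this affine set, $x$ varies along $V^\perp$ while $s$ and $t$ vary along $V$. Likewise, $w$ and $v$ vary along $K$ while $u$ varies along $K^\perp$. So the restriction of $\kappa$ has no quadratic part. This proves (b).

Suppose that $(w^1,u^1)$ and $(w^2,u^2)$ are orthogonal pairs of nonnegative vectors with $w^1-w^2\in K$ and $u^1-u^2\in K^\perp$. Expanding $\langle w^1-w^2,u^1-u^2\rangle=0$ gives

$$\langle w^1,u^2\rangle=\langle w^2,u^1\rangle=0.\tag{13}$$

Call $B\subseteq\{1,\dots,3m\}$ a *basis* when the vectors supported in $B$ form a complement of $K$. The vectors supported outside $B$ then form a complement of $K^\perp$. Let $v^B(\varepsilon)$ be the point of $w^\circ+\bar\varepsilon+K$ supported in $B$, and let $u^B(\varepsilon)$ be the point of $u^\circ+\bar\varepsilon+K^\perp$ supported outside $B$. For $i\in B$, the coordinate $v_i^B(\varepsilon)$ is a polynomial in which $\varepsilon^i$ has coefficient one. The same holds for $u_i^B(\varepsilon)$ when $i\notin B$. Choose $\varepsilon$ so that none of these finitely many polynomials, for any $a$ and $B$, has a root in $(0,\varepsilon]$.

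Consider the problem of minimizing $\langle u^\circ+\bar\varepsilon,v\rangle$ over the nonnegative points $v$ of $w^\circ+\bar\varepsilon+K$. It is feasible and bounded below by zero. So it has a basis $B$ that is both primal and dual feasible, which means that $v^B(\varepsilon)\ge0$ and $u^B(\varepsilon)\ge0$. By the choice of $\varepsilon$, throughout $(0,\varepsilon]$ the vector $v^B$ is positive on $B$ and $u^B$ is positive outside $B$. Therefore $w^*=v^B(0)$ and $u^*=u^B(0)$ are nonnegative.

Write $w^*=(x^*,s^*,t^*)$. Applying (13) to $(w^*,u^*)$ and $(w^\circ,u^\circ)$ gives $\langle s^*+t^*,x^\circ\rangle=0$. Since $x^*-x^\circ\in V^\perp$, also $\langle s^*+t^*,x^*\rangle=0$. Thus $(w^*,v^B(\varepsilon),u^B(\varepsilon))$ is a nonnegative solution of (12) with $\kappa=0$.

If $(w,v,u)$ is any such solution, apply (13) to $(v,u)$ and $(v^B(\varepsilon),u^B(\varepsilon))$. It shows that $v$ is supported in $B$ and $u$ outside $B$, so that $v=v^B(\varepsilon)$ and $u=u^B(\varepsilon)$. Then $\langle u,w\rangle=0$ forces $w$ to be supported in $B$, so that $w=w^*$. Taking $R$ larger than the coordinate sums of these finitely many solutions proves (a).

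For (c), let $z\in\operatorname{aff}W$ vanish wherever $z^a$ does. After moving $z$ most of the way toward $z^a$, we may assume that $z\in W$. For small $\eta>0$, the point $x^a+\eta(x^a-x)$ lies in $X$. Since $a$ is a vertex, this gives $Dx=a$. Every monomial of $\kappa$ vanishes at $z^a$, and hence at $z$. By (a), $z=z^a$.

The first assertion of (d) was shown above. Suppose that the vertices $a$ and $b$ have the same basis $B$. Let $\Delta s$ and $\Delta t$ be the differences between the $s$-parts and between the $t$-parts of $z^a$ and $z^b$. Then $(0,\Delta s,\Delta t)$ lies in $K$ and is supported in $B$, so it is zero. The common vectors $s$ and $t$ are thus orthogonal to both $x^a$ and $x^b$. By (6), $\langle\theta,a-b\rangle=0$, so that $a=b$. □

*Proof of Lemma 3.3.* We begin with a known algebraic fact (cf. [6]) and include its proof. Let $z^1,\dots,z^q$ be distinct points, and let $r\ge q$. Suppose that a linear functional $\Lambda$ on $P_r$ satisfies

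$$\Lambda(h_1\cdots h_q\psi)=0\tag{14}$$

whenever each $h_j$ is affine with $h_j(z^j)=0$ and $\deg\psi\le r-q$. Then $\Lambda$ is a linear combination of the evaluations at these points.

For $q=1$, (14) says that $\Lambda$ vanishes on all polynomials that vanish at $z^1$, which gives the claim. Let $q\ge2$. By induction, for each affine $h$ with $h(z^q)=0$ there are numbers $c_j(h)$ such that

$$\Lambda(h\varphi)=\sum_{j<q}c_j(h)\varphi(z^j)\quad\text{for all }\varphi\in P_{r-1}.$$

Fix $j<q$. Choose an affine $h^\circ$ with $h^\circ(z^q)=0$ and $h^\circ(z^j)=1$. Choose $\psi$ of degree at most $q-2$ that equals one at $z^j$ and zero at the other points $z^i$, $i<q$. Computing $\Lambda(hh^\circ\psi)$ in two ways gives $c_j(h)=\alpha_jh(z^j)$, where $\alpha_j=c_j(h^\circ)$. Consequently the functional $\varphi\mapsto\Lambda(\varphi)-\sum_{j<q}\alpha_j\varphi(z^j)$ vanishes on all polynomials that vanish at $z^q$. This proves the claim.

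Now let $\Lambda\in X^r_G$, and take the points $z^a$, $a\in G_{\rm ex}$. By Lemma 3.1(c), the coordinates that vanish at $z^a$ span the affine functions on $\operatorname{aff}W$ that vanish there. Each product $h_1\cdots h_q$ is therefore a linear combination of monomials of degree $q$ that vanish at all of these points. The hypothesis and Lemma 3.2(a) give (14). Hence $\Lambda=\sum_a\alpha_a\Lambda^a$, and $\sum_a\alpha_a=\Lambda(1)=1$.

For each $b\ne a$, Lemma 3.1(c) provides a coordinate that vanishes at $z^b$ but not at $z^a$. The product of these coordinates is a monomial of degree $q-1$ that is positive at $z^a$ and zero at the other points. It shows that $\alpha_a\ge0$ and that the evaluations are linearly independent. Thus $X^r_G$ is the simplex with vertices $\Lambda^a$, $a\in G_{\rm ex}$. □

*Proof of Theorem 4.2.* We first enlarge $W$ so that each $z^a$ carries a codeword. To (3) and (4), add variables $\tau_i$, $i=1,\dots,3m$, with

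$$0\le\tau_i\le1,\qquad\delta\tau_i\le v_i,\qquad\delta(1-\tau_i)\le u_i.$$

By Lemma 3.1(d), at $z^a$ these constraints have a unique solution. It is a zero-one vector, and it determines $a$.

Take a binary linear code that maps $\{0,1\}^{3m}$ into $\{0,1\}^k$, with $k=O(m)$, such that the words of distinct vectors differ in at least $\beta k$ positions. Here $\beta>0$ is an absolute constant [14]. The word $c=(c_1,\dots,c_k)$ of $\tau$ is computed by $O(m^2)$ additions modulo two. Represent each addition $f=g\oplus h$ by a new variable $f$ and the inequalities

$$|g-h|\le f\le\min\{g+h,\ 2-g-h\}.$$

These determine $f$ when $g,h\in\{0,1\}$.

Append the new variables and the slacks of the new inequalities to $z$, and impose (5) with a larger $R$. The enlarged polytope has $O(m^2)$ coordinates. Parts (a) and (b) of Lemma 3.1 still hold, since $\kappa$ is unchanged and the new coordinates are determined at each $z^a$. Part (c) follows from (a) as before. Let $Z$ be the polytope $X^3$ built on the enlarged system, with the constant in (8) chosen anew. It has size $O(m^6)$, and Lemmas 3.2 and 4.1 apply to it. Let $\hat Z$ be the cone generated by $Z$, which is described by homogenizing the constraints of $Z$. Let $c^a$ be the word at $z^a$.

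A *subcube* of $\{0,1\}^k$ of codimension $j$ is obtained by fixing $j$ positions. We identify it with its indicator function. Put

$$\rho_1=\lceil2\beta^{-1}\ln q\rceil,\qquad\rho_2=\lfloor\log_2q\rfloor,\qquad\rho=\rho_1+\rho_2.$$

The subcubes of codimension at most $\rho$ span the space $\mathcal Q$ of multilinear polynomials of degree at most $\rho$ on $\{0,1\}^k$. Let $X'$ be the set of linear maps $\Gamma$ from $\mathcal Q$ to the space containing $Z$ such that $\Gamma(1)\in Z$ and, for every subcube $\chi$ of codimension at most $\rho$,

(i) $\Gamma(\chi)\in\hat Z$;

(ii) the functional $\Gamma(\chi)$ vanishes on $c_i-\iota$ whenever $\chi$ fixes position $i$ at the value $\iota$.

The function $1-\chi$ is a sum of subcubes of the same codimension as $\chi$. Hence

$$\Gamma(1)-\Gamma(\chi)\in\hat Z.\tag{15}$$

It follows that $X'$ is bounded. Its size is at most $(2k+1)^\rho\,O(m^6)=m^{O(\log q)}$. For every $a\in Y_{\rm ex}$, it contains the map $\Gamma^a(\varphi)=\varphi(c^a)\Lambda^a$. So $X'$, with $\pi(\Gamma)=\Gamma(1)(x)$, is a reformulation.

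Let the face $G$ be a simplex with at most $q$ vertices, and let $\Gamma\in X'_G$. From now on, a *word* means one of the $c^a$ with $a\in G_{\rm ex}$. Let $\chi$ have codimension at most $\rho$, and suppose that $\Gamma(\chi)\ne0$. Since $G$ is a face, (i) and (15) show that $\Gamma(\chi)$ is a positive multiple of some $\Lambda\in Z_G$. By Lemma 4.1, $\Lambda(z)$ is a convex combination of the points $z^a$, $a\in G_{\rm ex}$. Since the words are zero-one vectors, (ii) shows that only points whose words lie in $\chi$ have positive weight. Together with Lemma 3.2(d), this gives two rules:

$$\Gamma(\chi)=0\ \text{ if }\chi\text{ contains no word};\qquad\Gamma(\chi)\in\mathbb R_+\Lambda^a\ \text{ if }c^a\text{ is the only word in }\chi.\tag{16}$$

If $\rho_1$ positions are chosen independently and uniformly, two given words agree in all of them with probability at most $(1-\beta)^{\rho_1}\le q^{-2}$. Hence some set $I$ of at most $\rho_1$ positions distinguishes all of the words. Let $\chi_a$ be the subcube that fixes the positions in $I$ and contains $c^a$. By (16), $\Gamma(\chi_a)=\alpha_a\Lambda^a$ with $\alpha_a\ge0$. We claim that

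$$\Delta=\Gamma-\sum_{a\in G_{\rm ex}}\alpha_a\Gamma^a$$

is zero.

First let $\chi$ fix a set $I'$ of at most $\rho_2$ positions. Partition $\{0,1\}^k$ into the subcubes that fix $I\cup I'$. Each has codimension at most $\rho$ and contains at most one word. Let $\psi_a$ be the one containing $c^a$. Then $\chi_a-\psi_a$ is a sum of parts containing no word, so $\Gamma(\psi_a)=\alpha_a\Lambda^a$. Summing over the parts contained in $\chi$ gives $\Gamma(\chi)=\sum_a\chi(c^a)\alpha_a\Lambda^a$. Thus $\Delta$ vanishes on polynomials of degree at most $\rho_2$.

Next let $\rho_2<j\le\rho$, and assume that $\Delta$ vanishes on polynomials of degree less than $j$. Since $2^j>q$, any $j$ positions can be fixed so that the resulting subcube $\chi$ contains no word. By (16), $\Delta(\chi)=0$. Up to sign and terms of lower degree, $\chi$ is the product of the variables in these $j$ positions. So $\Delta$ vanishes in degree $j$, and the claim follows by induction.

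Finally, $\Gamma(1)\in Z$ gives $\sum_a\alpha_a=1$. The maps $\Gamma^a$ are linearly independent, because $\Gamma^b(\chi_a)$ is nonzero precisely when $b=a$. Hence $X'_G$ is the simplex with vertices $\Gamma^a$, $a\in G_{\rm ex}$. □
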